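# The Birthday Threshold for Universal Approximation with Random Global Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whole slide image classifiers pool thousands of patches, which makes full attention expensive. The Snuffy transformer lets only a few patches attend globally and redraws $\lambda$ of them at random in each layer. Its universality has been tied to a coupon-collector count of about $n\log 2/\lambda$ layers for $n$ patches. We determine the depth needed for one network, without positional encodings, to approximate any given continuous equivariant target on *every* bag with probability $1-\delta$. Outside a window around $\lambda=\sqrt n$, the optimal depth at width $m$ is
$$\Theta\Big(1+\sqrt{\tfrac{n}{\lambda(\lambda+m)}}\Big).$$
At constant width this is the birthday scale $\sqrt n/\lambda$ below the window and a constant above it. We also find the exact limit of the optimal failure probability. It is the tail of a chi distribution whose degrees of freedom jump at $\lambda=n^{1/3},n^{2/5},n^{3/7},\dots$. Inside the window the optimal depth has a sharp threshold, of order $\sqrt{\log n}$ at $\lambda=\sqrt n$.

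## 1 Introduction

In digital pathology a slide is cut into patches, and a multiple instance learning (MIL) model turns the unordered bag of patch embeddings into patch and slide scores [5]. The answer may depend on a few unusual patches among thousands of similar ones. A guarantee for such a model should therefore cover every bag, including these needle-in-a-haystack bags.

Jafarinia et al. [1] introduced Snuffy, a sparse transformer for this task, and asked how many layers make it a universal approximator. They counted the layers needed for half of the patches to have been global, about $n\log2/\lambda$. Much shallower models worked well in their experiments, and they left this gap open.

We show that covering the patches is unnecessary. The depth is governed by how much *usable randomness* the sampling gives the network. Without positional encodings, a network cannot tell which of several identical patches was drawn. It can tell that one patch was drawn twice, and in which layers. Such collisions begin after about $\sqrt n$ draws. We prove that on the hardest bags they are the only usable randomness, and we construct a network that uses them optimally.

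The paper contributes the following.

- **Optimal depth.** We prove matching upper and lower bounds for the unmodified Snuffy pattern. The depth does not depend on the target or on the accuracy (Theorem 1).
- **Exact limit laws.** We compute the limit of the best possible failure probability at the birthday scale (Theorem 2), and the leading constant of the optimal depth near $\lambda=\sqrt n$ (Theorem 3).
- **A separation.** At constant width, one random global patch per layer lowers the required depth from $\Omega(n)$ to $\Theta(\sqrt n)$. Even $n/2$ score-selected global patches cannot do this (Section 6).

| Random global patches per layer | Optimal depth at constant width |
|---|---|
| $\lambda=0$ | $\Omega(n)$ |
| $1\le\lambda\le n^{1/2-a}$ | $\Theta(\sqrt n/\lambda)$ |
| in particular, $1\ll\lambda\ll n^{1/3}$ | $(1+o(1))\sqrt{2n\log(1/\delta)}/\lambda$ |
| $\lambda=\Theta(\sqrt n)$ | $\Theta(\sqrt{\log n})$ |
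| $n^{1/2+a}\le\lambda\le n^{1-a}$ | $\Theta(1)$ |

*Table 1. Here $a>0$ and the failure probability $\delta\in(0,1)$ are fixed.*

## 2 Related Work

#### Universality of Sparse Transformers

Yun et al. [2] and Zaheer et al. [3] prove $L^p$ universality with positional embeddings and a depth that grows with the accuracy. The count in [1] is a number of layers after which the union of the patterns has a Hamiltonian path, one of the hypotheses of [2]. The construction in [2] then repeats these patterns many times, so that count is not the depth of the approximating network.

Cheng et al. [4] remove the Hamiltonian condition. They show that $L^p$ universality needs only as many attention layers as it takes to connect all tokens. In all these results the weights are chosen after the pattern is known, and a set of inputs of small measure is ignored. Here the weights are fixed before the pattern is drawn, and no input is ignored.

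#### Pooling and Randomness

**Deterministic Bottlenecks:** Uniform approximation by sum pooling [6] needs a latent dimension linear in $n$. This was proved by Wagstaff et al. [7] and sharpened by Syed, Nambiar and Siegel [8]. Our lower bound follows their use of the Borsuk–Ulam theorem. We combine it with the idea, from communication complexity, of running a protocol under all its seeds at once [13].

**Randomized Models:** We use the approximation notion that Abboud et al. [9] apply to graph networks with random node features; see also [10]. Krieg, Novak and Ullrich [11, Remark 5] observe that one continuous measurement on a randomly shifted grid locates a vector with high probability. These models are handed a random seed, whereas Snuffy has to extract one.

**Borrowed Tools:** Shifted grids go back to Kolmogorov [12], and encoding a discrete multiset by one sum appears in [6]. Taking a seed from the input is an idea from derandomization [14]. Poisson limits for repeated draws are classical [15].

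## 3 Background

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$, $(N)_s=N(N-1)\cdots(N-s+1)$, and $x\ll y$ for $x=o(y)$. Logarithms are natural. The Poisson law with mean $\mu$ is $\mathrm{Poi}(\mu)$, and $H(\mu)$ is its entropy.

### 3.2 MIL Formulation

A bag is $X=(x_1,\dots,x_n)$ with $x_k\in[0,1]^d$. A *target* is a continuous permutation-equivariant map $f:[0,1]^{d\times n}\to\mathbb R^{d\times n}$. A slide score is a target whose columns are equal. All our bounds also hold for slide scores read from the mean of the final patch states.

### 3.3 Sparse Transformers

**Definition 1 (Snuffy pattern [1]).** A continuous score $[0,1]^d\to\mathbb R$ selects the set $\Lambda_{top}$ of the $\lambda_{top}$ highest-scoring input patches, with ties going to the smaller index. The other $N=n-\lambda_{top}$ patches form the *pool*. Each layer $l$ independently draws a uniform subset $\Lambda_r^l$ of the pool, of size $\lambda$ (called $\lambda_r$ in [1]). The patches of $\Lambda^l=\Lambda_{top}\cup\Lambda_r^l$ are *global* in that layer. The *view* of patch $k$ is
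$$\mathcal A_k^l=\begin{cases}[n]&k\in\Lambda^l,\\ \Lambda^l\cup\{k\}&\text{otherwise.}\end{cases}$$

A network of width $m$ maps each patch to a state $Z_k\in\mathbb R^m$ by a shared affine map. Layer $l$ performs
$$Z_k\leftarrow Z_k+\sum_i W_O^i\,\frac{\sum_{j\in\mathcal A_k^l}e^{\langle W_K^iZ_j,W_Q^iZ_k\rangle}W_V^iZ_j}{\sum_{j\in\mathcal A_k^l}e^{\langle W_K^iZ_j,W_Q^iZ_k\rangle}},\qquad Z_k\leftarrow Z_k+\mathrm{FF}(Z_k).$$
Each layer has its own weights. The value dimensions of its heads sum to at most $m$, and $\mathrm{FF}$ is a ReLU network with one hidden layer of any size. A shared affine map produces the outputs. There is no positional encoding, class token or injected noise.

**Definition 2.** The *optimal failure probability* at depth $L$ is
$$\delta^*(L)=\sup_{f,\ \varepsilon>0}\ \inf_g\ \sup_X\ \mathbb P\big(\|g(X)-f(X)\|_\infty>\varepsilon\big).$$
Here $g$ ranges over networks of depth $L$ and width $m$, with any score, and the probability is over the draws. The *optimal depth* is $L_\delta=\min\{L\ge1:\delta^*(L)\le\delta\}$.

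A layer can be the identity, so $\delta^*$ is nonincreasing.

Unless stated otherwise, $d$, $a\in(0,\frac12)$ and $A\ge1$ are fixed, $n\to\infty$, and
$$1\le\lambda\le n^{1-a},\qquad 1\le\lambda_{top}\le A\lambda,\qquad m\ge c_0d,\tag{1}$$
where $c_0$ is a sufficiently large absolute constant. The assumption $\lambda_{top}=O(\lambda)$ also appears in [1]. Implied constants may depend on $d,a,A,\delta$.

## 4 Method

### 4.1 The Overlap Profile

**Definition 3.** The *history* of a pool patch is the set of layers in which it is drawn. The *overlap profile* $\sigma$ of $L$ layers lists how many pool patches have each history. We write $p(\sigma)$ for its probability, $U=\bigcup_l\Lambda_r^l$ for the sample, and $C(\sigma)=\lambda L-|U|$ for the number of *collisions*.

The profile is what remains of the draws once patch indices are forgotten. Its law does not depend on the bag. Given $\sigma$, the set $U$ is a uniform subset of the pool of size $\lambda L-C(\sigma)$.

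### 4.2 A Self-Seeding Network

One pooled number can describe a bag rounded to a grid, provided that no patch is near a cell boundary. For any fixed grid, some bag violates this condition. The network must therefore choose its grid unpredictably. It does so in four components.

**Identification:** Patches discover whether they belong to $\Lambda_{top}$ by comparing what they see in different layers. The top patches can then compute and broadcast sums over the bag.

**Collision Seed:** Patches record their histories, and one sum reveals $\sigma$.

**Sample Seed:** The profile selects a fine grid, which is used to read only the patches of $U$.

**Readout:** A hash of the profile and the rounded sample selects the grid on which the whole bag is read.

A bag with few distinct patches can obstruct few grids, and the collision seed avoids them. A bag with many distinct patches makes the sample itself unpredictable.

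## 5 Universal Approximation at the Birthday Threshold

We bound $\delta^*$ from both sides in terms of the law of $\sigma$. The first bound says that a network fails whenever a small set of profiles is likely.

**Proposition 1.** *Let $m,L\ge1$, $1\le\lambda_{top}<n$ and $0\le\lambda\le N$ be arbitrary. Let $\mathcal S$ be a set of $L$-layer profiles and $W=m\sum_{\sigma\in\mathcal S}(L+C(\sigma))$. For every integer $R\ge2$,*
$$\delta^*(L)\ \ge\ \mathbb P(\sigma\in\mathcal S)-\frac1R-\frac{12R^2W(1+\lambda L)}{N}.$$

*Proof.* See Supplementary Material S1.

The second says that a network succeeds whenever the typical profiles are individually unlikely.

**Proposition 2.** *Assume (1) and fix $\eta>0$. There is an integer $c=c(d,a,A,\eta)$ with the following property for all large $n$. Let $L_1,L_2\ge1$ and $u=\lambda L_1\le N/2$. Let $\mathcal S$ be a set of $L_1$-layer profiles with $C(\sigma)\le u/2$, and put*
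$$\pi=\sum_{j\ge0}\max\{p(\sigma):\sigma\in\mathcal S,\ C(\sigma)=j\},\qquad\max\emptyset=0.$$
*If $mL_2\ge c\pi(u+n/u)$, then*
$$\delta^*(L_1+4L_2+c)\le\mathbb P(\sigma\notin\mathcal S)+\eta.$$
*The construction works with any score.*

*Proof.* See Supplementary Material S2.

When no patch is drawn three times, we identify a profile with the array $c_{ll'}=|\Lambda_r^l\cap\Lambda_r^{l'}|$, $l<l'$. Put $\mu=\lambda^2/N$, and let $\tilde p$ be the law of an array of independent $\mathrm{Poi}(\mu)$ entries.

**Lemma 1.** *If $\lambda L\ll n^{2/3}$, there is a set $\mathcal T$ of such profiles with $\tilde p(\mathcal T)\to1$, on which $p/\tilde p\to1$ uniformly and $C\le\sqrt{\lambda L}$.*

*Proof.* See Supplementary Material S3.

These three statements give the main results.

**Theorem 1 (optimal depth).** *Assume (1) and fix $\delta\in(0,1)$. If $\lambda\le n^{1/2-a}$, or $\lambda\ge n^{1/2+a}$, or $m\ge\lambda$, then*
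$$L_\delta=\Theta\Big(1+\sqrt{\frac{n}{\lambda(\lambda+m)}}\Big).$$

**Theorem 2 (limit law).** *Assume (1) and put $\ell=\sqrt n/\lambda$. Suppose that $m\ell^{2j-1}\ll\sqrt n\ll m\ell^{2j+1}$ for a fixed integer $j\ge1$. Then for every $t>0$,*
$$\lim_{n\to\infty}\delta^*(\lfloor t\ell\rfloor)=e^{-t^2/2}\sum_{i=0}^{j-1}\frac{(t^2/2)^i}{i!}.$$

At constant width the hypothesis reads $n^{(j-1)/(2j-1)}\ll\lambda\ll n^{j/(2j+1)}$. The limit is the probability of fewer than $j$ collisions. It is also the tail at $t$ of the chi distribution with $2j$ degrees of freedom.

**Theorem 3 (critical window).** *Assume (1), $\lambda=n^{1/2+o(1)}$ and $m=n^{o(1)}$. For every fixed $\delta\in(0,1)$,*
$$L_\delta=(1+o(1))\sqrt{\frac{\log n}{H(\mu)}}.$$

*Proof of Theorems 1–3.* See Supplementary Material S4.

## 6 Ablation Study

The bounds isolate the contribution of each part of the architecture.

**Effect of Random Global Attentions:** If $\lambda=0$ there is a single profile. For $\lambda_{top}\le n/2$, Proposition 1 gives $L_\delta=\Omega(n/m)$. With $\lambda=\lambda_{top}=1$, Theorem 1 gives $\Theta(1+\sqrt{n/m})$. At constant width, the total number of attention connections falls from $\Omega(n^2)$ to $\Theta(n^{3/2})$.

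**Effect of Class-related Global Attentions:** The upper bounds need only one top patch. The lower bound involves $\lambda_{top}$ only through $N$, because in the worst case all top patches are copies of each other.

**Effect of Width:** For $\lambda\le n^{1/2-a}$, width does not change the order of the depth until $m$ exceeds $\lambda$. After that the depth falls like $m^{-1/2}$ until it is constant.

**Effect of Tolerating Failure:** Apply inequality (2) of S1 with $R=2$ and the collision-free profile. It gives $\delta^*(L)>0$ whenever $L\le N/(48m+2\lambda)$. At constant width, a depth of order $n/\lambda$ is thus necessary if no draw may fail.

## 7 Conclusion and Discussion

The depth needed for universality with random global attention is set by repeated draws. Below the critical window, a sample of order $\sqrt n$ suffices where the covering argument asks for $n/2$. Above the window, constant depth suffices. The main configuration in [1] has $n\approx9000$ and $\lambda=700\approx n^{0.72}$, an exponent in the constant-depth range.

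These results concern expressivity. They assume real arithmetic and unrestricted feed-forward size, and the constants in our upper bound grow exponentially with $d$. They do not give a numerical layer count for that configuration, and they say nothing about training. We have not determined the limit law at the transition exponents $j/(2j+1)$, or the optimal depth when $\delta\to0$ with $n$.

---

# Supplementary Material: Theory

We use two standard theorems. By the Borsuk–Ulam theorem [17], every continuous map $\tau$ from $\{z\in\mathbb R^q:\|z\|_\infty=1\}$ to $\mathbb R^{q-1}$ satisfies $\tau(z)=\tau(-z)$ for some $z$. By [16], ReLU networks with one hidden layer approximate every continuous map uniformly on compact sets.

## S1 Proof of Proposition 1

The claim is trivial unless $\mathcal S\neq\emptyset$ and $12R^2W\le N$. Put
$$q=5RW+1,\qquad \nu=R(q+1)\le6R^2W\le N/2,\qquad\gamma=\frac1{9\nu}.$$

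**The target.** Index the coordinates of $v\in\mathbb R^\nu$ lexicographically by $(r,i)$, with $0\le r<R$ and $0\le i\le q$. Let
$$F(v)=\sum_r\max_i\big|(v_{r,i}-v_{r,0})-(v_{0,i}-v_{0,0})\big|.$$
Let $y_1\le\dots\le y_n$ be the sorted first coordinates of a bag $X$. Set every entry of $f(X)$ equal to $F(y_1,\dots,y_\nu)+F(y_{n-\nu+1},\dots,y_n)$. This is a continuous slide score. Take $\varepsilon=\gamma/2$ and fix any network.

**The hard bags.** Let $b$ maximize the network's score. Put $\alpha=0$ if $b_1\ge\frac12$ and $\alpha=\frac23$ otherwise. For $z_0,\dots,z_{R-1}\in[-1,1]^q$, define $X(z_0,\dots,z_{R-1})$ as follows.

The first $n-\nu$ patches, the *background*, equal $b$. The other $\nu$ patches, the *needles*, form $R$ blocks. Needle $(r,i)$ has first coordinate
$$\alpha+\gamma\big(3(r(q+1)+i)+1+z_{r,i}\big),\qquad z_{r,0}:=0,$$
and its other coordinates are zero.

These first coordinates increase lexicographically and lie in $[\alpha,\alpha+\frac13]$. They are therefore the $\nu$ smallest or the $\nu$ largest in the bag. Since $F$ vanishes on constant vectors, the target equals $\gamma\sum_r\|z_r-z_0\|_\infty$. In all these bags $\Lambda_{top}=[\lambda_{top}]$ consists of background patches.

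**The transcript.** Let $\mathcal E$ be the event that $\sigma\in\mathcal S$ and no needle is drawn. For each profile that occurs on $\mathcal E$, fix one draw in $\mathcal E$ with that profile.

Under such a draw, all top patches have equal states, and so do background pool patches with equal histories so far. In particular, the patches drawn for the first time in a given layer enter it with equal states. Hence at most $2L+C(\sigma)$ pairs (layer, patch) represent all global queries.

Run the network on $X(z,\dots,z)$ under each fixed draw. For every representative $k$, head $i$ and block $r$, record
$$\sum_{j\in\text{block }r}e^{\langle W_K^iZ_j,W_Q^iZ_k\rangle}\,(W_V^iZ_j,\,1).$$
Also record the sum of the final states in each block. This gives at most
$$\sum_{\sigma\in\mathcal S}R\big(2m(2L+C(\sigma))+m\big)\le5RW=q-1$$
numbers, each continuous in $z$. By Borsuk–Ulam there is $z$ with $\|z\|_\infty=1$ for which $z$ and $-z$ give the same records.

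**Mixing the blocks.** Consider all the bags $X(\pm z,\dots,\pm z)$ under one fixed draw. We claim that after each layer:

- (a) the background states do not depend on the signs;
- (b) the states in block $r$ depend only on the sign of block $r$.

Both hold initially. A non-global patch sees only itself and background patches, so its update preserves them. For a global patch, the background terms in the attention numerator and denominator are independent of the signs by (a). By (a) and (b), the terms from block $r$ are those recorded for $z$ or for $-z$, and these agree. This proves the claim.

The output at patch 1 is therefore the same for all signs. So is the mean of the final states, by the last records. Any other draw in $\mathcal E$ arises from a fixed one by permuting background pool patches, so both conclusions hold throughout $\mathcal E$.

Take $z_0=z$ and give $j$ of the other blocks the minus sign, for $j=0,\dots,R-1$. These $R$ bags have target values $2\gamma j$. On $\mathcal E$, at most one of them is answered within $\varepsilon$. Averaging over them gives
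$$\delta^*(L)\ge(1-1/R)\,\mathbb P(\mathcal E).\tag{2}$$
Finally, $\mathbb P(\mathcal E)\ge\mathbb P(\sigma\in\mathcal S)-\nu\lambda L/N$. $\blacksquare$

## S2 Proof of Proposition 2

### Programs

In a *program*, each patch holds real registers, initialized by a continuous function of $x_k$. One *step* appends the means or maxima of some registers over the current view. It then applies a continuous map, the same for all patches. When we specify a map only on a closed set, we extend it by Tietze's theorem.

**Lemma 2.** *A program with $T$ steps and fewer than $m$ registers in use at any time can be approximated arbitrarily well by a network of depth $T+1$ and width $m$, uniformly over all bags and all patterns.*

*Proof.* Keep one coordinate equal to 1, and use the first layer for initialization. A head with zero keys and a scalar value writes a mean into a coordinate that holds zero. A head with query 1, key $\beta v$ and value $v$ computes the maximum of $v$ up to $n/\beta$. The feed-forward block approximates the required map minus the identity, including the resetting of unused coordinates to zero.

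These approximations converge locally uniformly to continuous maps. For each pattern, their compositions therefore converge uniformly on the cube. There are finitely many patterns. $\square$

### Identifying the Top Patches

Let $D$ be the diameter of the bag in the maximum norm.

**Lemma 3.** *Fix $\eta>0$. There is $T=T(d,a,A,\eta)$ such that, for large $n$ and any $D_0>0$, a program with $T$ steps and $O(d)$ registers gives every patch $k$ the value $D$ and a number $e_k$ with the following property. For every bag with $D\ge D_0$ and every top set, with probability at least $1-\eta$ we have $e_k=\mathbf 1[k\in\Lambda_{top}]$ for all $k$.*

*Proof.* Every view contains the top patches, which see the whole bag. Two steps of coordinatewise maxima and minima therefore give $D$ to all patches.

Put $T_0=\lceil2/a\rceil$. Choose $\theta\in(0,\frac12)$ with $2\theta T_0\le\eta/2$ and $4(A+2)^2d\theta<1$. Choose $J\ge T_0$ so that $\mathbb P(\mathrm{Bin}(J,\theta/4)<T_0)\le\eta/2$.

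In each of the next $2J$ steps, patch $k$ computes three statistics of the inputs in its view: their mean $\bar x_k^l$, their diameter $D_k^l$, and their variance $V_k^l$ (the mean squared Euclidean distance from $\bar x_k^l$). It accumulates
$$V_k=\max_lV_k^l,\qquad\Delta_k=\sum_{i=1}^J\|\bar x_k^{2i-1}-\bar x_k^{2i}\|_2+\sum_{l=1}^{2J}(D-D_k^l)\ \ge0.$$
A top patch has $\Delta_k=0$ and $V_k=V$, the variance of the bag. We show that with probability at least $1-\eta$,
$$\text{every pool patch has }\Delta_k>0\text{ or }V_k>V.\tag{3}$$

The probability that some pool patch is drawn in at least $T_0$ of these steps is at most $N4^J(\lambda/N)^{T_0}=O(1/n)$. We exclude this event.

*Case 1: some value $b$ is taken by at least $(1-\theta/\lambda)N$ pool patches.* By Markov's inequality, with probability at least $1-2\theta T_0$, at least half of the drawn patches equal $b$ in each of the first $T_0$ steps. Any pool patch $k$ is non-global in one of these steps. Its view there has $w=\lambda_{top}+\lambda+1\le(A+2)\lambda$ elements.

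Suppose $\Delta_k=0$. Then this view has diameter $D$, so its variance is at least $D^2/(2w)$. Put $E=\sum_{i\in\Lambda_{top}}\|x_i-b\|_2^2$. The variance of the view is $w^{-2}$ times the sum of squared distances over its unordered pairs, so it is also at least $\lambda E/(2w^2)$. Averaging the two bounds, for large $n$ we obtain
$$V_k\ge\frac{D^2+E}{4(A+2)^2\lambda}>\frac{\theta dD^2}{\lambda}+\frac En\ge\frac1n\sum_i\|x_i-b\|_2^2\ge V.$$

*Case 2: there is no such value.* Two distinct random pool patches then have unequal values with probability $\rho\ge\theta/\lambda$. Generate one draw by choosing $\lambda$ disjoint random pairs and keeping one member of each pair by a fair coin.

Let $Y$ count the pairs with unequal values. Then $\mathbb EY=\lambda\rho\ge\theta$. Two given pairs are both unequal with probability at most $(\rho(N)_2)^2/(N)_4\le2\rho^2$. The second moment inequality gives
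$$\mathbb P(Y>0)\ge\frac{\mathbb EY}{1+2\mathbb EY}\ge\frac\theta2.$$
When $Y>0$, one fair coin changes the sum of the drawn patches. Every atom of this sum therefore has mass at most $1-\theta/4$. So steps $2i-1$ and $2i$ have different sums with probability at least $\theta/4$, independently over $i$.

With probability at least $1-\eta/2$, this happens for at least $T_0$ indices $i$. Each pool patch $k$ is non-global in both steps of one such pair. Its two means then differ, and $\Delta_k>0$. This proves (3).

*A uniform margin.* Fix the top set. For an integer $B$, let $O_B$ be the set of bags for which, with probability at least $1-\eta$, every pool patch satisfies $V_k+B\Delta_k>V+1/B$. There are finitely many draws, so $O_B$ is open. These sets increase with $B$, and by (3) they cover the compact set $\{D\ge D_0\}$. Thus one $B$ works for all these bags, and for all of the finitely many top sets.

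In a last step, put $v_k=V_k+B\Delta_k$ and
$$e_k=\Big(1-B\big(v_k-\min_{j\in\mathcal A_k}v_j\big)\Big)_+.$$
On the event above the minimum is $V$ in every view, so $e_k$ is the required indicator. $\square$

Once $e$ is correct, two operations are available under every draw.

- **Flag (one step).** The mean of $e$ over a view is $\lambda_{top}/n$ for a global patch and $\lambda_{top}/(\lambda_{top}+\lambda+1)$ otherwise. So each patch learns whether it is global in that step.
- **Sum (two steps).** The top patches obtain the sum $v$ of a register over the bag from its mean. Every patch then recovers $v$ as $\operatorname{mean}(ev)/\operatorname{mean}(e)$.

### Grids and Hashing

For positive integers $P,G$ and $g\in\mathbb Z_G$, let $\mathrm{Grid}(P,G,g)$ cut each axis at the points $t$ with $PGt\equiv g+\frac12\pmod G$. Its cells are half-open cubes of side $1/P$. We number those that meet $[0,1]^d$.

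A point $x$ *blocks* $g$ if $\lfloor PGx_i\rfloor\equiv g\pmod G$ for some coordinate $i$. A point blocks at most $d$ indices. If it does not block $g$, its distance from the cuts of that grid is at least $1/(2PG)$.

A *census* of a marked set of patches takes two steps. Let $\psi(x)\in[0,1]$ be continuous, equal to 0 at distance at least $1/(2PG)$ from the cuts, and equal to 1 at distance at most $1/(4PG)$. Let $\chi(x)$ be continuous and equal to $(n+1)^{\text{cell number of }x}$ at distance at least $1/(4PG)$. Sum $\psi$ and $\chi$ over the marked patches, and call $(1-\sum\psi)_+$ the *weight* of the census. Then:

- if the weight is positive, $\sum\chi$ encodes exactly the multiset of their cells, and each marked patch knows its own cell;
- if no marked patch blocks $g$, the weight is 1.

The index $g$ may be read from a register shared by all patches. We clip weights to $[0,1]$ in case that register holds an invalid value.

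Fix positive integers $P,S$. Call $\mathrm{Grid}(P,G,g)$, $g\in\mathbb Z_G$, the *coarse* grids and $\mathrm{Grid}(PG,S,s)$, $s\in\mathbb Z_S$, the *fine* grids. A *box* is a level set of $x\mapsto\lfloor PGx\rfloor$ in $[0,1]^d$. All points of a box block the same coarse indices. For any fine grid, each box meets at most $2^d$ cells, and each cell meets at most $2^d$ boxes.

A *key* is an index $s$ together with a multiset of at most $n$ cells of fine grid $s$. A set $\mathcal K$ of boxes *supports* the key if each of these cells meets a box of $\mathcal K$.

**Lemma 4.** *For large $G$ there is a map $\Gamma$ from keys to $\mathbb Z_G$ with the following property. For every set $\mathcal K$ of $K$ boxes, $1\le K\le n$, at most $dK$ keys supported by $\mathcal K$ are sent to an index blocked by $\mathcal K$.*

*Proof.* Choose $\Gamma$ uniformly at random. A given $\mathcal K$ supports at most $Q=S(n+1)^{2^dn}$ keys, a bound independent of $G$. It blocks at most $dK$ indices. The probability that the statement fails is at most
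$$\sum_{K=1}^n(PG+1)^{dK}\Big(\frac{QdK}{G}\Big)^{dK+1},$$
which tends to zero as $G\to\infty$. $\square$

### The Construction

Fix $f$ and $\varepsilon$. Choose $P$ so that bags within $1/P$ of each other have targets within $\varepsilon/2$, both in the maximum norm.

Let $M=\lfloor\kappa m\rfloor L_2$, where $\kappa>0$ is a small absolute constant. A *seed* is a pair $(\sigma,i)$ of an $L_1$-layer profile and an index $i\in[M]$. Identify the seeds with $\mathbb Z_S$, and take $G$ and $\Gamma$ from Lemma 4. The program is as follows.

1. Run Lemma 3 with $D_0=1/(2P)$ and failure probability $\eta/3$.
2. For $L_1$ steps, each pool patch records its flags as the binary digits of an integer $h_k$. The sum of $(n+1)^{h_k}$ over the pool then gives $\sigma$ to all patches.
3. For each $i\in[M]$, run a *trial*. Take a census of $U$ on the fine grid $(\sigma,i)$, and apply $\Gamma$ to the resulting key. Take a census of the whole bag on the selected coarse grid. Let $w_i$ be the product of the two weights.
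4. If $w_i>0$, let $\hat X$ be obtained by moving each patch to a fixed point of its coarse cell within $[0,1]^d$. Patch $k$ computes $y_{i,k}=f(\hat X)_k$. By equivariance this depends only on the grid, the multiset of cells and the patch's own cell. It is a function on a finite set of register values, and we extend it continuously.
5. Form $y_k=\sum_iw_iy_{i,k}/\max(1,\sum_iw_i)$. Output $y_k$ if $D\ge1/P$, and $f(x_k,\dots,x_k)_k$ if $D\le1/(2P)$. Interpolate linearly in $D$ in between.

A trial uses four steps and an absolute constant number of registers. The sums in item 5 are accumulated in $d+1$ shared registers. For suitable $\kappa$ and $c_0$, we can therefore run $\lfloor\kappa m\rfloor\ge\kappa m/2$ trials at a time. By Lemma 2, a network of depth $L_1+4L_2+O(1)$ computes the program within $\varepsilon/2$.

The value $f(x_k,\dots,x_k)_k$ is within $\varepsilon/2$ of $f(X)_k$ whenever $D\le1/P$. If $e$ is correct and some $w_i=1$, then $y_k$ is a convex combination of values within $\varepsilon/2$ of $f(X)_k$. It remains to bound the probability that $e$ is correct, $\sigma\in\mathcal S$, and no trial has weight 1.

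### The Failure Probability

Fix the bag. Let $\mathcal K$ be the set of boxes it occupies, and let $K=|\mathcal K|$. Call a key *spoiled* if $\mathcal K$ supports it and blocks its image under $\Gamma$. There are at most $dK$ spoiled keys.

For the analysis, choose $i\in[M]$ uniformly and independently of the draws. If $e$ is correct and no trial has weight 1, then one of the following holds:

- (I) a patch of $U$ blocks the fine index $(\sigma,i)$;
- (II) the key formed by $(\sigma,i)$ and the fine cells of $U$ is spoiled.

All probabilities below include the requirement $\sigma\in\mathcal S$, under which $u/2\le|U|\le u$.

*Event (I).* A triple $(\sigma,i,U)$ with $C(\sigma)=j$ has probability $p(\sigma)/\big(M\binom N{u-j}\big)$. A given $U$ blocks at most $du$ seeds. Summing over $U$ and $j$ gives $\mathbb P(\mathrm I)\le du\pi/M$.

*Event (II) with few boxes.* Each key specifies its seed, so $\mathbb P(\mathrm{II})\le dK\pi/M$. Let $B\ge2$ be a constant to be chosen. We use this bound when $K\le2\lambda_{top}+2^{d+2}Bn/u$.

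*Event (II) with many boxes.* Suppose $K$ is larger, and condition on $(\sigma,i)$. The pool occupies at least $K/2$ boxes. It therefore occupies $K'$ fine cells, where
$$K'\ge K/2^{d+1}\ge2Bn/u.$$
Let $I$ contain one pool patch from each of these cells.

Both $|I\cap U|$ and $|I\setminus U|$ are hypergeometric with mean at least $B$, since $u/2\le|U|\le N/2$. Their variances are at most their means. By Chebyshev's inequality, both are at least 2 except with probability $8/B$.

Condition further on $U\setminus I$, which determines these two sizes. Then $U\cap I$ is a uniform subset of $I$ of a given size, and different subsets give different keys. If both sizes are at least 2, there are at least $\binom{K'}2$ equally likely keys. Hence
$$\mathbb P(\mathrm{II})\le\frac8B+\frac{dK}{\binom{K'}2}\le\frac{8+2^{d+2}d}B.$$
Choose $B$ to make this at most $\eta/3$.

Since $\lambda_{top}\le Au$, in both cases
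$$\mathbb P(\mathrm I)+\mathbb P(\mathrm{II})\le\frac\eta3+O\Big(\frac{\pi(u+n/u)}{mL_2}\Big)\le\frac{2\eta}3$$
once $c$ is large. Adding the failure probability of Lemma 3 and $\mathbb P(\sigma\notin\mathcal S)$ completes the proof. $\blacksquare$

## S3 Proof of Lemma 1

Put $u=\lambda L$ and $\xi=u^3/N^2\to0$. For an array $(c_{ll'})$, let $C$ be its total and $C_l$ the sum of the entries that involve layer $l$. If every $C_l\le\lambda$, the array is a profile. Counting the ways to assign histories to pool patches gives
$$p(\sigma)=\frac{(N)_{u-C}\prod_l(\lambda)_{C_l}}{\big((N)_\lambda\big)^L\prod_{l<l'}c_{ll'}!}.$$
For $s\le N/2$ we have $\log(N)_s=s\log N-s(s-1)/(2N)+O(s^3/N^2)$. Therefore
$$\frac{(N)_{u-C}}{\big((N)_\lambda\big)^L}=N^{-C}\exp\Big(-\binom L2\mu+O\big(uC/N+\xi\big)\Big).$$
Also, since $\sum_lC_l=2C$,
$$1-\sum_l\frac{C_l(C_l-1)}{\lambda}\ \le\ \lambda^{-2C}\prod_l(\lambda)_{C_l}\ \le\ 1.$$

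Under $\tilde p$, each of $uC/N$ and $\sum_lC_l(C_l-1)/\lambda$ has expectation at most $\xi$. Let $\mathcal T$ be the set of arrays for which both are at most $\sqrt\xi$. Then $\tilde p(\mathcal T)\ge1-2\sqrt\xi$. On $\mathcal T$ we have $C_l\le\lambda$ and $C\le N\sqrt\xi/u=\sqrt u$, and the displayed estimates give $p/\tilde p=1+O(\sqrt\xi)$. $\blacksquare$

In particular, the law of $\sigma$ is within $o(1)$ of $\tilde p$ in total variation. Under $\tilde p$, the total $C$ has law $\mathrm{Poi}\big(\binom L2\mu\big)$.

## S4 Proofs of the Main Theorems

Under (1) we have $N=(1-o(1))n$. For $L$ layers and $u=\lambda L$, counting pairs of draws that hit the same patch gives
$$\mathbb EC\le\frac{u^2}{2N},\qquad\mathbb P(C>u/2)\le\frac uN.\tag{4}$$

### Proof of Theorem 1

Write $L^\circ=\sqrt{n/(\lambda(\lambda+m))}$.

*Lower bound.* Suppose $1\le L\le sL^\circ$ with $s<1$. Let $\mathcal S$ consist of the collision-free profile, so that $W=mL$. Both $\lambda^2L^2$ and $m\lambda L^2$ are at most $s^2n$. Proposition 1 and (4) give
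$$\delta^*(L)\ge1-s^2-1/R-48R^2s^2.$$
This exceeds $\delta$ if we choose $R$ large and then $s$ small.

*Upper bound.* We apply Proposition 2 with $\eta=\delta/3$ in three cases.

Suppose $m\ge\lambda$. Take $L_1=\lceil L^\circ\rceil$ and $\mathcal S=\{C\le u/2\}$. Since $u\le\lambda+\sqrt n$, (4) gives $\mathbb P(\sigma\in\mathcal S)\to1$. We always have $\pi\le1$. Moreover $u/m\le L_1$ and $n/(um)\le2L_1$, so $L_2=O(L_1)$ suffices.

Suppose $m<\lambda\le n^{1/2-a}$. Put $j=\lceil1/(4a)\rceil$, and choose $t$ with $\mathbb P(\mathrm{Poi}(t^2/2)<j)<\delta/2$. Take $L_1=\lceil t\sqrt n/\lambda\rceil=O(L^\circ)$ and $\mathcal S=\{\sigma\in\mathcal T:C\ge j\}$. By Lemma 1, for large $n$ we have $\mathbb P(\sigma\notin\mathcal S)\le\delta/2$ and $p(\sigma)\le2\mu^{C(\sigma)}$ on $\mathcal T$. Hence
$$\pi\le4\mu^j.\tag{5}$$
Here $\mu^j=O(n^{-1/2})$ and $u+n/u=O(\sqrt n)$, so $L_2=O(1)$ suffices.

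Suppose $\lambda\ge n^{1/2+a}$. Put $J=\lceil3/a\rceil$, $L_1=2J$ and $\mathcal S=\{C\le u/2\}$, which has probability $1-o(1)$ by (4). The profile determines the $J$ independent overlaps $|\Lambda_r^{2i-1}\cap\Lambda_r^{2i}|$. Each is hypergeometric with mean $\mu\ge n^{2a}$ and variance $(1-o(1))\mu$. By Stirling's formula its largest atom is $O(\mu^{-1/2})=O(n^{-a})$. Thus $p(\sigma)=O(n^{-3})$ for all $\sigma$, so $\pi=O(n^{-2})$ and $L_2=1$ suffices. $\blacksquare$

### Proof of Theorem 2

The hypothesis forces $\ell\to\infty$. For $L=\lfloor t\ell\rfloor$, Lemma 1 shows that $C$ converges in law to $\mathrm{Poi}(t^2/2)$.

For the lower bound, take $\mathcal S=\{\sigma\in\mathcal T:C<j\}$. It has $O(L^{2j-2})$ elements, so
$$W(1+\lambda L)/N=O\big(m\ell^{2j-1}/\sqrt n\big)\to0.$$
Letting $n\to\infty$ and then $R\to\infty$ in Proposition 1 gives
$$\liminf\delta^*(L)\ge\mathbb P(\mathrm{Poi}(t^2/2)<j).$$

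For the upper bound, fix $0<t'<t$ and $\eta>0$. Take $L_1=\lfloor t'\ell\rfloor$ and $\mathcal S=\{\sigma\in\mathcal T:C\ge j\}$. As in (5), $\pi=O(\ell^{-2j})$. Proposition 2 applies with
$$L_2=O\Big(1+\frac{\sqrt n}{m\ell^{2j}}\Big)=o(\ell).$$
The total depth is eventually at most $L$, so
$$\limsup\delta^*(L)\le\mathbb P(\mathrm{Poi}(t'^2/2)<j)+\eta.$$
Let $\eta\to0$ and $t'\to t$. $\blacksquare$

### Proof of Theorem 3

Let $Y\sim\mathrm{Poi}(\mu)$, and let $\iota=\mu-Y\log\mu+\log Y!$ be its negative log-probability, so that $\mathbb E\iota=H(\mu)$.

For $\mu\le1$, this formula gives $H(\mu)=\Theta(\mu\log(e/\mu))$ and $\mathbb E\iota^2=O(\mu\log^2(e/\mu))$.

For $\mu\ge1$, Stirling's formula shows that the largest atom of $Y$ is at most $(2\mu)^{-1/2}$, and that
$$\iota\le\frac{(Y-\mu)^2}{\mu}+\frac12\log(Y+1)+1.$$
Hence $H(\mu)=\Theta(\log2\mu)$ and $\mathbb E\iota^2=O(\log^22\mu)$.

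Our hypothesis says that $|\log\mu|=o(\log n)$. In both ranges, therefore, $\mathbb E\iota^2=o(H(\mu)\log n)$. Also $L^*=\sqrt{\log n/H(\mu)}$ satisfies $L^*\to\infty$ and $L^*=n^{o(1)}$.

Fix $t>0$ with $t\ne1$, and let $L=\lfloor tL^*\rfloor$. Under $\tilde p$, the quantity $-\log\tilde p(\sigma)$ is a sum of $\binom L2$ independent copies of $\iota$. Its mean is $(t^2/2+o(1))\log n$ and its variance is $o(\log^2n)$. Moreover $\mathbb EC\le n^{o(1)}$.

Put $s=|t^2-1|/8$. By the inequalities of Chebyshev and Markov and by Lemma 1, the set
$$\mathcal S=\big\{\sigma\in\mathcal T:\ n^{-t^2/2-s}\le\tilde p(\sigma)\le n^{-t^2/2+s},\ \ C(\sigma)\le n^s\big\}$$
has probability $1-o(1)$.

If $t<1$, then $|\mathcal S|\le n^{t^2/2+s}$, and
$$W(1+\lambda L)/N\le n^{(t^2-1)/2+2s+o(1)}\to0.$$
Proposition 1 gives $\delta^*(L)\to1$.

If $t>1$, take $L_1=L$. Then
$$\pi\,(u+n/u)\le n^{(1-t^2)/2+2s+o(1)}\to0.$$
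Proposition 2 with $L_2=1$ and $\eta=\delta/2$ gives $\delta^*(L+O(1))\le\delta$ for large $n$.

Since $t$ can be arbitrarily close to 1 and $L^*\to\infty$, we conclude that $L_\delta=(1+o(1))L^*$. $\blacksquare$
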